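# Communication-Efficient Stochastic Gradient Descent Ascent with Dyadic Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training of minimax models is limited by the cost of exchanging gradients. Consider a smooth nonconvex-strongly-concave problem with condition number $\kappa$, in which each uplink and downlink message holds only an $\alpha$ fraction of the entries of a gradient. The best previous guarantee we know for finding an $\epsilon$-stationary point is $\tilde O(\sqrt\kappa\,\alpha^{-1}\epsilon^{-2})$ rounds, even with exact gradients. We reduce this bound polynomially when the dual variable is much smaller than the primal one. Our algorithm exchanges random sketches of gradient sums over dyadic time blocks. It needs bounded gradient variance and shared randomness, and it allows arbitrarily heterogeneous data.

If one dual vector fits in a message, the algorithm takes $\tilde O((\alpha^{-1}+\sqrt\kappa\,\alpha^{-1/3})\epsilon^{-2})$ rounds. If, in addition, the maximization subproblem has condition number at most $\sqrt\kappa$, it takes $\tilde O((\alpha^{-1}+\sqrt\kappa)\epsilon^{-2})$ rounds. When the primal and dual dimensions satisfy $d\ge\kappa^{3/4}d'$, each worker needs to communicate only $\tilde O(d\epsilon^{-2})$ real numbers in total, so that $\kappa$ enters only through logarithms. In all cases, the noise terms of the sample complexity match, up to logarithms, the dimension-free single-machine lower bound divided by the number of workers.

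## 1 Introduction

Many learning tasks train a model against an auxiliary variable that is maximized. When the data are spread over $K$ workers connected to a server, this leads to the problem

$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^{d'}} f(x,y)\triangleq\frac1K\sum_{k=1}^K f^{(k)}(x,y),\tag{1}$$

where $f^{(k)}(x,y)=\mathbb E_{\xi\sim\mathcal D^{(k)}}[f^{(k)}(x,y;\xi)]$ is the loss of worker $k$. We study the case where $f$ is $L$-smooth, nonconvex in $x$ and $\mu$-strongly concave in $y$, and we write $\kappa=L/\mu$.

AUC maximization for imbalanced classification is a standard example [Ying et al., 2016]. There, $x$ contains the weights of a classifier, while $y$ is a single scalar in which the loss is quadratic. The modulus $\mu$ is proportional to $p(1-p)$, where $p$ is the frequency of the positive class. Thus $d$ is large, $d'=1$, and $\kappa$ grows with the imbalance.

Zhang, Qiu and Gao [2023] solved Eq. (1) by compressing momentum in both directions with error feedback. For compression level $\alpha$, their best guarantee is $O(\alpha^{-4}K^{-1}\epsilon^{-4})$ iterations, under an extra condition on the averaged compression error. A stronger benchmark comes from accelerated methods [Lin et al., 2020b; Zhang et al., 2021]. They use $\tilde O(\sqrt\kappa\,\epsilon^{-2})$ exact gradients, and each gradient can be sent in about $1/\alpha$ pieces. This takes $\tilde O(\sqrt\kappa\,\alpha^{-1}\epsilon^{-2})$ rounds, but the total traffic is the same as without compression.

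Going below this benchmark raises two difficulties. *1) In the algorithm*, the primal variable is updated many times with noisy gradients, and compressing each update separately lets the errors accumulate. *2) In the analysis*, a compression error changes the later dual iterates and hence the later gradients. These gradients are correlated with the error, so unbiased compression does not make the cross terms vanish.

We address the first difficulty by sketching gradient sums over dyadic time blocks, with larger step sizes for shorter blocks. We address the second by using the fact that maximizing over $y$ adds curvature in at most $d'$ primal directions. Our contributions are as follows.

- We develop an algorithm for Eq. (1) that compresses both directions using shared randomness. It needs no bound on data heterogeneity and no smoothness of the Hessian.
- We prove a round complexity that is never worse than the benchmark, up to logarithms. It is polynomially better when $\kappa$, $1/\alpha$ and $d/d'$ are all large (Table 1).
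- We show that the same algorithm retains the best known noise terms in the sample complexity, with linear speedup in $K$.

| Method | Condition | Rounds |
|---|---|---|
| SGDAM-PEF [Zhang et al., 2023] | averaged compression error condition | $O(\alpha^{-4}K^{-1}\epsilon^{-4})$, with $\kappa$ suppressed |
| Accelerated method, gradients sent in pieces | exact gradients | $\tilde O(\sqrt\kappa\,\alpha^{-1}\epsilon^{-2})$ |
| This paper | a dual vector fits in a message | $\tilde O((\alpha^{-1}+\sqrt\kappa\,\alpha^{-1/3})\epsilon^{-2})$ |
| This paper | the same, and $f(x,\cdot)$ is $\sqrt{L\mu}$-smooth | $\tilde O((\alpha^{-1}+\sqrt\kappa)\epsilon^{-2})$ |

Table 1: Rounds needed when a message holds an $\alpha$ fraction of a gradient.

## 2 Related Works

### 2.1 Stochastic Minimax Optimization Algorithms

Lin et al. [2020a] analyzed gradient descent ascent for nonconvex-strongly-concave problems. Proximal acceleration reduces the deterministic dependence on the condition number to $\sqrt\kappa$ [Lin et al., 2020b; Zhang et al., 2021]. SAPD+ has a leading stochastic term of order $\kappa\epsilon^{-4}$ [Zhang et al., 2022], and Zhou [2026] proved a matching lower bound for zero-respecting methods.

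Wu et al. [2026] determined the single-machine complexity for general randomized algorithms. Over unrestricted dimensions, with initial gap $\Delta$ and variance $\sigma^2$, it is

$$\tilde\Theta\Big(\frac{\sqrt\kappa L\Delta}{\epsilon^2}+\frac{\kappa L\Delta\sigma^2}{\epsilon^4}+\frac{\kappa^2\sigma^2}{\epsilon^2}\Big)$$

plus a term for dual initialization, provided that $\kappa$ and $L\Delta/\epsilon^2$ exceed universal constants.

Our outer loops use known ideas. These are proximal acceleration in the dual variable [Yang et al., 2020], multilevel bias reduction [Blanchet and Glynn, 2015; Asi et al., 2021], and recursive regularization [Allen-Zhu, 2018]. Wu et al. [2026] also combine multilevel estimation, acceleration under biased gradients, and a final refinement.

### 2.2 Communication-Efficient Distributed Optimization Algorithms

Error feedback is the usual way to handle contractive compressors [Karimireddy et al., 2019; Richtárik et al., 2021]. For minimization with worst-case compressors, lower bounds for standard algorithm classes multiply the deterministic round complexity by $1/\alpha$ [Huang et al., 2022; He et al., 2023]. For minimax problems, Beznosikov et al. [2022] study compression under monotonicity or Minty conditions, and Bai et al. [2026] study nonconvex agnostic federated learning. The setting closest to ours is that of Zhang et al. [2023].

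The closest technique is CORE [Yue et al., 2023], from which we take the shared Gaussian sketch and the idea of bounding its effect by a Hessian trace. CORE uses exact gradients. Its accelerated result concerns quadratic minimization, and its nonconvex result assumes a Lipschitz Hessian.

Dyadic decompositions of running sums come from private continual counting [Dwork et al., 2010; Chan et al., 2011]. Paying for a squared-gradient term with a separate descent step follows linear coupling [Allen-Zhu and Orecchia, 2017]. The new ingredients here are the level-dependent step sizes and the analysis of sketch errors that interact with the dual variable.

## 3 Methodology

### 3.1 Problem Setup

**Definition 1.** *Let $\alpha\in(0,1]$ be such that $\alpha(d+d')$ is a positive integer. In one round at compression level $\alpha$, every worker uploads at most $\alpha(d+d')$ real numbers, and the server broadcasts at most that many. All machines share a source of randomness that is independent of the samples.*

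This is the message size of Top-$k$ and Rand-$k$ sparsification with $k=\alpha(d+d')$. Either operator can carry our messages. Top-$k$ leaves $k$-sparse vectors unchanged, and Rand-$k$ with a common seed leaves vectors on its selected coordinates unchanged.

An *exchange of length $s$* gives all workers the average of their local vectors in $\mathbb R^s$. It takes $\lceil s/(\alpha(d+d'))\rceil$ rounds.

**Assumption 1.** *The maps $\nabla_xf$ and $\nabla_yf$ are $L$-Lipschitz in $(x,y)$.*

**Assumption 2.** *Samples are independent across draws and workers. The stochastic gradients $\nabla_xf^{(k)}(x,y;\xi)$ and $\nabla_yf^{(k)}(x,y;\xi)$ are unbiased, with variances at most $\sigma_x^2$ and $\sigma_y^2$.*

**Assumption 3.** *For every $x$, the function $f(x,\cdot)$ is $\mu$-strongly concave.*

These are the first three assumptions of Zhang et al. [2023], except that we need smoothness and concavity only for the average $f$. Put $\sigma^2=\sigma_x^2+\sigma_y^2$. Let $L_y\in[\mu,L]$ be a Lipschitz constant of $\nabla_yf(x,\cdot)$ for all $x$. The choice $L_y=L$ is always valid.

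Define $\Phi(x)=\max_yf(x,y)$ and $y^*(x)=\arg\max_yf(x,y)$. The map $y^*$ is $\kappa$-Lipschitz and $\Phi$ is $2\kappa L$-smooth [Lin et al., 2020a]. The function $\Phi+\frac L2\|\cdot\|^2$ is convex, being a maximum of convex functions.

All workers start from $(x_{\rm in},y_{\rm in})$. They know the constants above and finite bounds

$$\Delta\ge\Phi(x_{\rm in})-\inf\Phi,\qquad D\ge\|y_{\rm in}-y^*(x_{\rm in})\|.$$

For a target accuracy $\epsilon>0$, set

$$\Lambda=1+\frac{L\Delta}{\epsilon^2},\qquad \beta=\max\Big\{\alpha,\frac{d'}{d+d'}\Big\}.$$

In our results, $\tilde O$ hides only absolute constants and powers of $\log(2+\kappa+\Lambda+LD/\epsilon)$.

### 3.2 Stochastic Gradient Descent Ascent with Dyadic Sketches

Our compression operator is $\mathcal C_m(v)=S^\top Sv$. Here $S\in\mathbb R^{m\times d}$ is a shared matrix with independent $\mathcal N(0,1/m)$ entries, drawn afresh at each use. If $v$ is the average of local vectors $v^{(k)}$, then one exchange of the vectors $Sv^{(k)}$, of length $m$, gives $\mathcal C_m(v)$ to every worker.

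**Algorithm 1: the inner method.** Fix $\rho\ge2L$, $q\in[1,\kappa]$, $\nu=L/q$, and centers $a$ and $c$. Algorithm 1 approximates the saddle point $(x^c,y^c)$ of

$$F(x,y)=f(x,y)+\frac\rho2\|x-a\|^2-\frac\nu2\|y-c\|^2.\tag{2}$$

Let $J$ be the least positive integer with $2^J\ge128J\sqrt q$, and set

$$n=2^J,\quad\gamma=\frac{16}{\rho n},\quad\gamma'=2J\gamma,\quad\eta=\frac{16}{\nu n},\quad m(s)=\Big\lceil\frac{5760J^3sd}{n}\Big\rceil+12J^2d'.\tag{3}$$

The ascent step approximates

$$Y(x,y)=\arg\max_{y'}\Big\{F(x,y')-\frac1{2\eta}\|y'-y\|^2\Big\}.\tag{4}$$

It is computed by a procedure $\mathrm{Respond}(x,y)$ that exchanges only dual vectors. The procedure returns a pair $(g,z)$, where $z$ is known to all workers and $g$ is an average of vectors that remain local. Write $Y=Y(x,y)$ and $|(g,z)|^2=\gamma'\|g\|^2+\eta^{-1}\|z\|^2$. For a tolerance $\delta>0$, the error $\mathcal E=(g-\nabla_xF(x,Y),\,z-Y)$ satisfies

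$$\mathbb E|\mathcal E|^2\le\varsigma,\qquad|\mathbb E\mathcal E|^2\le\frac\varsigma n,\qquad\text{where }\ \varsigma=\frac{\delta+\nu\|y-Y\|^2}{160J^2}.\tag{5}$$

Appendix A.2 constructs this procedure.

For $0\le i<J$ and $0\le l<2^{J-i-1}$, we call

$$B=\{2l\,2^i,\dots,(2l+1)2^i-1\}$$

a *left block*. Its successor is $B^+=B+2^i$, and its step size is $\gamma_B=(J-i)\gamma$. There are $n-1$ left blocks. Each time $t$ lies in at most $J$ left blocks and in at most $J$ successors.

> **Algorithm 1** SGDA-DS
>
> **Input:** $(x_0,y_0)$ and $\delta>0$.
>
> **For** $t=0,\dots,n-1$:
>
> 1. Set $x_t=x_0-\sum_{B:\,t\in B^+}\gamma_B\hat G_B$.
> 2. Let $g_t$ be the first output of $\mathrm{Respond}(x_t,y_t)$.
> 3. Exchange a sketch and set $x_t^+=x_t-\gamma'\mathcal C_{m(1)}(g_t)$.
> 4. Let $y_{t+1}$ be the second output of $\mathrm{Respond}(x_t^+,y_t)$.
> 5. If a left block $B$ ends at $t$, exchange a sketch and set $\hat G_B=\mathcal C_{m(|B|)}(\sum_{s\in B}g_s)$.
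>
> **Output:** $\frac1n\sum_{t<n}(x_t,y_t)$.

The blocks in Line 1 partition $\{0,\dots,t-1\}$, so each $x_t$ contains at most $J$ sketch errors. Short blocks are frequent and receive short sketches.

**Algorithm 2: the outer method.** We use Algorithm 1 inside an accelerated method over the center $c$ in Eq. (2). This gives a procedure $\mathrm{Prox}(a,\rho,r)$ that approximates

$$p=\arg\min_x\Big\{\Phi(x)+\frac\rho2\|x-a\|^2\Big\}.$$

For a parameter $\omega\in(0,1]$, it satisfies

$$\mathbb E\|\mathrm{Prox}(a,\rho,r)-p\|^2\le\omega\big(\|p-x_{\rm in}\|^2+D^2\big)+r^2.\tag{6}$$

Appendix A.4 constructs this procedure. Algorithm 2 first takes inexact proximal steps and then refines one of them.

> **Algorithm 2** Accelerated SGDA-DS
>
> **Parameters:** $q=\min\{\kappa,(\beta^2L_y/L)^{-2/3}\}$, $T=\lceil100\Lambda\rceil$, $I=\lceil\log_2\kappa\rceil$, $r=\frac\epsilon{10L}$, $\rho_j=2^{j+1}L$, $r_j=\frac{\epsilon}{12(I+1)\rho_j}$, and $\omega=\frac{r_I^2}{(T\epsilon/L)^2+D^2}$.
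>
> 1. Set $a_0=x_{\rm in}$ and $a_{s+1}=\mathrm{Prox}(a_s,2L,r)$ for $s=0,\dots,T-1$.
> 2. Draw $\hat s$ uniformly from $\{0,\dots,T-1\}$ and set $a'_0=a_{\hat s}$.
> 3. For $j=0,\dots,I$, set $\hat x_j=\mathrm{Prox}(a'_j,\rho_j,r_j)$ and $a'_{j+1}=(a'_j+\hat x_j)/2$.
>
> **Output:** $\hat x=\hat x_I$.

## 4 Theoretical Analysis

We begin with the inner method. Define

$$N(x,y)=\rho\|x-x^c\|^2+\nu\|y-y^c\|^2,\qquad h=\big(1+\sqrt q\,L_y/L\big)^{1/2}.$$

**Theorem 1.** *Under Assumptions 1–3, with the parameters in Eq. (3), the output $(x',y')$ of Algorithm 1 satisfies*

$$\mathbb EN(x',y')\le\tfrac12N(x_0,y_0)+\tfrac12\delta.\tag{7}$$

*The algorithm uses $\tilde O(\sqrt q\,h)$ exchanges, of total length $\tilde O(d+\sqrt q\,hd')$. Each worker draws $\tilde O(\sqrt q\,h+\sigma^2/(K\nu\delta))$ samples in expectation.*

**Remark 1.** Algorithm 1 updates the primal variable more than $\sqrt q$ times, yet $d$ is multiplied only by logarithms in its traffic. The noise level does not affect the traffic bound.

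Our main result concerns the original problem.

**Theorem 2.** *Under Assumptions 1–3 and in the communication model of Definition 1, Algorithm 2 returns $\hat x$ with $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$. It uses $\tilde O(\mathcal R)$ rounds, where*

$$\mathcal R=\frac\Lambda\alpha\left(1+\sqrt\kappa\Big[\beta+\big(\beta^2L_y/L\big)^{1/3}\Big]\right)\le\frac\Lambda\alpha\big(1+2\sqrt\kappa\,\beta^{2/3}\big).\tag{8}$$

*The expected number of samples per worker is*

$$\tilde O\Big(\min\{\mathcal R,\kappa^{3/4}\Lambda\}+\frac{\kappa L\Delta\sigma^2}{K\epsilon^4}+\frac{\kappa^2\sigma^2}{K\epsilon^2}\Big).\tag{9}$$

**Remark 2 (rounds).** Since $\beta\le1$, we always have $\mathcal R\le3\sqrt\kappa\Lambda/\alpha$. If $d'\le\alpha(d+d')$, then $\beta=\alpha$ and

$$\mathcal R=O\big((\alpha^{-1}+\sqrt\kappa\,\alpha^{-1/3})\Lambda\big).$$

If also $L_y\le\sqrt{L\mu}$, then $\sqrt\kappa(\beta^2L_y/L)^{1/3}\le(\sqrt\kappa\beta)^{2/3}\le1+\sqrt\kappa\beta$, and so

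$$\mathcal R=O\big((\alpha^{-1}+\sqrt\kappa)\Lambda\big).$$

An AUC objective satisfying Assumptions 1–3 meets both conditions, because it has $d'=1$ and $L_y=\mu$.

**Remark 3 (total communication).** With messages of length $d'$, each worker sends and receives

$$\tilde O\Big(\big(d+\sqrt\kappa\,(d+d')^{1/3}d'^{\,2/3}\big)\Lambda\Big)$$

real numbers. This is $\tilde O(d\Lambda)$ when $d\ge\kappa^{3/4}d'$. Up to logarithms, that equals the traffic of gradient descent on an $L$-smooth minimization problem and is a factor $\sqrt\kappa$ below that of accelerated minimax methods.

**Remark 4 (comparison).** The step-size conditions in Theorem 1 of Zhang et al. [2023] make their bound require $\Omega(\kappa^3\alpha^{-4}L\Delta\epsilon^{-2})$ iterations even without noise. They count one sample and one round per iteration. In that accounting, our expected iteration count is bounded by the sum of Eqs. (8) and (9), up to logarithms, and $\alpha$ disappears from the $\epsilon^{-4}$ term.

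The two noise terms in Eq. (9) are those of the lower bound of Wu et al. [2026], divided by $K$. That lower bound lets the dimensions grow, and we do not claim sample optimality for a fixed $d'$.

**Remark 5 (scope).** Theorem 2 concerns messages that the algorithm designs, measured in real numbers. It is not a guarantee for every contractive operator, so it does not conflict with the worst-case compressor lower bounds in Section 2.2. We do not prove a lower bound matching Eq. (8). The constants and the arithmetic cost of the sketches have not been optimized.

## 5 Conclusion

We showed that a small dual variable allows distributed nonconvex-strongly-concave problems to be solved with polynomially less communication than accelerated full-gradient methods use. The algorithm relies on shared randomness and keeps the best known noise terms in the sample complexity. It remains open whether the additive bound $\tilde O((\alpha^{-1}+\sqrt\kappa)\Lambda)$ holds without a restriction on $L_y$ when a dual vector fits in a message.

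## References

[Allen-Zhu, 2018] Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.

[Allen-Zhu and Orecchia, 2017] Z. Allen-Zhu and L. Orecchia. Linear coupling: An ultimate unification of gradient and mirror descent. *ITCS*, 2017.

[Asi et al., 2021] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.

[Bai et al., 2026] H. Bai, J. Sun, S. Yang, B. Xue, and L. Zhang. Communication-efficient agnostic federated learning via faster convergence and compression. arXiv:2609.36610, 2026.

[Beznosikov et al., 2022] A. Beznosikov, P. Richtárik, M. Diskin, M. Ryabinin, and A. Gasnikov. Distributed methods with compressed communication for solving variational inequalities, with theoretical guarantees. *NeurIPS*, 2022.

[Blanchet and Glynn, 2015] J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

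[Chan et al., 2011] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Transactions on Information and System Security*, 2011.

[Dwork et al., 2010] C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

[He et al., 2023] Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612, 2023.

[Huang et al., 2022] X. Huang, Y. Chen, W. Yin, and K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.

[Karimireddy et al., 2019] S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

[Lin et al., 2020a] T. Lin, C. Jin, and M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.

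[Lin et al., 2020b] T. Lin, C. Jin, and M. Jordan. Near-optimal algorithms for minimax optimization. *COLT*, 2020.

[Nesterov, 2004] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[Richtárik et al., 2021] P. Richtárik, I. Sokolov, and I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.

[Wu et al., 2026] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Sharp fresh-gradient complexity of nonconvex-strongly-concave minimax optimization. arXiv:2610.00229, 2026.

[Yang et al., 2020] J. Yang, S. Zhang, N. Kiyavash, and N. He. A catalyst framework for minimax optimization. *NeurIPS*, 2020.

[Ying et al., 2016] Y. Ying, L. Wen, and S. Lyu. Stochastic online AUC maximization. *NeurIPS*, 2016.

[Yue et al., 2023] P. Yue, H. Zhao, C. Fang, D. He, L. Wang, Z. Lin, and S.-C. Zhu. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307, 2023.

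[Zhang et al., 2021] S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, and N. He. The complexity of nonconvex-strongly-concave minimax optimization. *UAI*, 2021.

[Zhang et al., 2022] X. Zhang, N. S. Aybat, and M. Gürbüzbalaban. SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems. *NeurIPS*, 2022.

[Zhang et al., 2023] Y. Zhang, M. Qiu, and H. Gao. Communication-efficient stochastic gradient descent ascent with momentum algorithms. *IJCAI*, 2023.

[Zhou, 2026] Q. Zhou. Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877, 2026.

## Appendix A: Proofs

Each procedure call uses fresh randomness, so its guarantee holds conditionally on the past. By induction, all iterates have finite second moments. The functions below grow at most quadratically, so every expectation that we rearrange is finite.

### A.1 Auxiliary Lemmas

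**Lemma 1.** *Let $G:\mathbb R^d\times\mathbb R^{d'}\to\mathbb R$ have a Lipschitz gradient. Suppose that $G$ is convex and $\ell$-smooth in $x$, that it is $\tau$-strongly concave in $y$, and that $\nabla_xG(x,\cdot)$ is $L'$-Lipschitz. Then $P=\max_yG(\cdot,y)$ is convex and $(\ell+L'^2/\tau)$-smooth. Moreover, for all $x,v,m$,*

$$\mathbb E\,\Psi\big(x+\mathcal C_m(v)-v\big)\le\Psi(x)+\frac{3\mathcal T}{2m}\|v\|^2\tag{10}$$

*in each of the following cases:*

*(a) $\Psi=P$ and $\mathcal T=\ell d+L'^2d'/\tau$;*

*(b) $\Psi(x)=\min_u\{P(u)+\frac{\tau'}2\|x-u\|^2\}$ and $\mathcal T=\ell d+\tau'd'$, for any $\tau'>0$.*

*Proof.* Convolving $G$ with a smooth symmetric probability kernel of radius $s$ preserves the hypotheses. It changes $G$, and hence $P$ and $\Psi$, by $O(s^2)$ uniformly. The conclusions pass to uniform limits, so we may assume that $G$ is infinitely differentiable.

Implicit differentiation at the maximizer gives

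$$\nabla^2P=G_{xx}+G_{xy}(-G_{yy})^{-1}G_{yx}.$$

The first term lies between $0$ and $\ell\,\mathrm{Id}$. The second is positive semidefinite, with rank at most $d'$ and norm at most $L'^2/\tau$. This proves the first claim and shows that $\operatorname{tr}\nabla^2\Psi\le\mathcal T$ in case (a). It also shows that at most $d'$ eigenvalues of $\nabla^2P$ exceed $\ell$.

In case (b), each eigenvalue $\lambda$ of $\nabla^2P$ at the minimizing $u$ gives an eigenvalue $\lambda\tau'/(\lambda+\tau')\le\min\{\lambda,\tau'\}$ of $\nabla^2\Psi$. Thus, in both cases, $\nabla^2\Psi$ is positive semidefinite with trace at most $\mathcal T$. In particular, $\Psi$ is $\mathcal T$-smooth.

Eq. (10) is trivial for $v=0$. Otherwise, let $\chi=\|Sv\|^2/\|v\|^2$, which has mean $1$ and variance $2/m$. By rotational invariance, $\mathcal C_m(v)-v$ has the law of

$$(\chi-1)v+\sqrt{\chi/m}\,\|v\|\,\xi_\perp,$$

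where $\xi_\perp$ is a standard Gaussian vector on $v^\perp$, independent of $\chi$. Gaussian integration by parts gives $\frac{\mathrm d}{\mathrm ds}\mathbb E\Psi(z+\sqrt s\,\xi_\perp)\le\mathcal T/2$ for every $z$. Hence the second summand raises the expectation by at most $\mathcal T\|v\|^2/(2m)$. By smoothness, $\mathbb E\Psi(x+(\chi-1)v)\le\Psi(x)+\mathcal T\|v\|^2/m$. ∎

The next two lemmas are standard forms of multilevel estimation [Blanchet and Glynn, 2015; Asi et al., 2021] and acceleration [Nesterov, 2004]. We prove the versions that we need.

**Lemma 2.** *Let $M\ge1$, and suppose that $\mathbb E\|Z_j-z\|^2\le2^{-j}\varsigma$ for $0\le j\le M$ in a Euclidean norm. Draw $l$ independently with $\Pr(l=j)=2^{-j}$ for $j\ge1$. Set $Z=Z_0+2^l(Z_l-Z_{l-1})$ if $l\le M$, and $Z=Z_0$ otherwise. Then*

$$\|\mathbb EZ-z\|^2\le2^{-M}\varsigma,\qquad\mathbb E\|Z-z\|^2\le14M\varsigma.$$

*Computing $Z$ requires at most three of the $Z_j$. If $Z_j$ costs at most $2^jC$ samples in expectation, then $Z$ costs at most $3MC$.*

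*Proof.* Telescoping gives $\mathbb EZ=\mathbb EZ_M$, and Jensen's inequality gives the bias bound. Since $\mathbb E\|Z_j-Z_{j-1}\|^2\le6\cdot2^{-j}\varsigma$,

$$\mathbb E\|Z-z\|^2\le2\varsigma+2\sum_{j=1}^M2^j\,\mathbb E\|Z_j-Z_{j-1}\|^2\le14M\varsigma.$$

The expected cost is at most $C+\sum_{j=1}^M2^{-j}(2^j+2^{j-1})C\le3MC$. ∎

**Lemma 3.** *Let $H$ be $\lambda$-strongly convex and $\lambda\theta^{-2}$-smooth, where $0<\theta<1$. Denote its minimizer by $z^*$ and its minimum by $H^*$. Starting from $u_0=z_0$, iterate*

$$\begin{aligned}w_t&=\frac{u_t+\theta z_t}{1+\theta},\\ z_{t+1}&=(1-\theta)z_t+\theta w_t-\frac\theta\lambda\big(\nabla H(w_t)+\zeta_t\big),\\ u_{t+1}&=(1-\theta)u_t+\theta z_{t+1},\end{aligned}\tag{11}$$

*where $\zeta_t$ is a random error. Put $V_t=H(u_t)-H^*+\frac\lambda2\|z_t-z^*\|^2$, and let $\mathbb E_t$ condition on the history before $\zeta_t$ is drawn. Then $V_0\le\lambda\theta^{-2}\|z_0-z^*\|^2$, $H(w_t)-H^*\le V_t/\theta^2$, and*

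$$\mathbb E_tV_{t+1}\le\Big(1-\frac{3\theta}4\Big)V_t+\frac{2\theta}\lambda\|\mathbb E_t\zeta_t\|^2+\frac{\theta^2}\lambda\mathbb E_t\|\zeta_t\|^2.\tag{12}$$

*Proof.* The first two claims follow from smoothness and from $H(w_t)\le\max\{H(u_t),H(z_t)\}$.

Let $\bar z=(1-\theta)z_t+\theta w_t$, so that $u_{t+1}-w_t=\theta(z_{t+1}-\bar z)$. Smoothness and convexity give

$$H(u_{t+1})\le(1-\theta)H(u_t)+\theta\big[H(w_t)+\langle\nabla H(w_t),z_{t+1}-w_t\rangle\big]+\frac\lambda2\|z_{t+1}-\bar z\|^2.$$

We also have

$$\begin{aligned}\theta\langle\nabla H(w_t)+\zeta_t,z_{t+1}-z^*\rangle&=\tfrac\lambda2\big(\|\bar z-z^*\|^2-\|z_{t+1}-z^*\|^2-\|z_{t+1}-\bar z\|^2\big),\\ H(w_t)+\langle\nabla H(w_t),z^*-w_t\rangle&\le H^*-\tfrac\lambda2\|w_t-z^*\|^2,\\ \|\bar z-z^*\|^2&\le(1-\theta)\|z_t-z^*\|^2+\theta\|w_t-z^*\|^2.\end{aligned}$$

Together these yield $V_{t+1}\le(1-\theta)V_t+\theta\langle\zeta_t,z^*-z_{t+1}\rangle$.

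Let $z'$ be the update with $\zeta_t=0$. The same inequality shows that $\frac\lambda2\|z'-z^*\|^2\le V_t$. Substitute $z_{t+1}=z'-\theta\zeta_t/\lambda$ and use $\langle\mathbb E_t\zeta_t,z^*-z'\rangle\le V_t/4+2\|\mathbb E_t\zeta_t\|^2/\lambda$ to obtain Eq. (12). ∎

### A.2 The Procedure Respond

The function $F$ is $\rho/2$-strongly convex and $3\rho/2$-smooth in $x$. It is $\nu$-strongly concave and $(L_y+\nu)$-smooth in $y$. The definition of $J$ gives $J\ge4$, $J=O(\log2q)$ and $128J\sqrt q\le n\le256J\sqrt q$. Consequently,

$$\eta\nu\le1,\qquad\gamma'\le J\eta,\qquad\gamma'\Big(\frac{3\rho}2+\eta L^2\Big)\le\frac{48J}n+\frac{256Jq}{n^2}\le\frac12.\tag{13}$$

**Lemma 4.** *There is a procedure satisfying Eq. (5) that uses $\tilde O(h)$ exchanges of length $d'$. Each worker draws $\tilde O(h+\eta\sigma^2/(K\delta))$ samples in expectation.*

*Proof.* The negative of the objective in Eq. (4) satisfies the hypotheses of Lemma 3 with $\lambda=1/\eta$ and $\theta=(2+\eta L_y)^{-1/2}$. Set

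$$U=\Big\lceil\frac2\theta\ln\frac{420J^3n^2}{\theta^2}\Big\rceil,\qquad b=1+\Big\lfloor\frac{2240J^4\theta\eta\sigma^2}{K\delta}\Big\rfloor.$$

For $0\le j\le J$, construct $Z_j=(g,z)$ as follows. Run $U$ steps of Eq. (11) from $y$. In each step, use $2^jb$ samples per worker and one exchange to estimate the gradient. Put $z=z_U$. Each worker then averages $\lceil1/\theta\rceil2^jb$ fresh stochastic $x$-gradients at $(x,z)$ and adds $\rho(x-a)$. Let $g$ be the average of these local vectors, which are not communicated.

The gradient estimates are unbiased, so Lemma 3 gives

$$\frac1{2\eta}\mathbb E\|z-Y\|^2\le\frac{e^{-3\theta U/4}}{\eta\theta^2}\|y-Y\|^2+\frac{4\theta\eta\sigma_y^2}{3K2^jb}.$$

Moreover,

$$\mathbb E\|g-\nabla_xF(x,Y)\|^2\le L^2\,\mathbb E\|z-Y\|^2+\frac{\theta\sigma_x^2}{K2^jb}.$$

By Eq. (13), $\gamma'L^2\le1/(2\eta)$ and $\gamma'\le J\eta$. The error $\mathcal E_j$ of $Z_j$ therefore satisfies

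$$\mathbb E|\mathcal E_j|^2\le\frac{3e^{-3\theta U/4}}{\eta\theta^2}\|y-Y\|^2+\frac{J\theta\eta\sigma^2}{K2^jb}\le2^{-j}\frac\varsigma{14J}.$$

The last step uses $1/\eta=\nu n/16$ and $2^j\le n$.

Apply Lemma 2 with $M=J$ and a shared level $l$. This gives Eq. (5). The estimator is linear in the $Z_j$, so its first component is still an average of local vectors.

Finally, $\eta L_y\le\sqrt q\,L_y/L$, so $1/\theta\le\sqrt2\,h$. The procedure uses at most $3U$ exchanges and $\tilde O(b/\theta)$ expected samples. ∎

### A.3 Proof of Theorem 1

Write $F^*=F(x^c,y^c)$, $Y_t=Y(x_t,y_t)$ and $Y_t^+=Y(x_t^+,y_t)$. Define

$$P(x)=\max_yF(x,y),\qquad P_t(x)=\max_y\Big\{F(x,y)-\frac1{2\eta}\|y-y_t\|^2\Big\},$$

and let $\bar g_t=\nabla P_t(x_t)=\nabla_xF(x_t,Y_t)$. We measure progress by

$$A_t=\frac\rho4\|x_t-x^c\|^2+F^*-F(x^c,Y_t)+\frac1{2\eta}\|Y_t-y_t\|^2,\qquad\Gamma_t=A_t+\frac\nu2\|Y_t^+-y^c\|^2.$$

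Since $F^*-F(x^c,Y_t)\ge\frac\nu2\|Y_t-y^c\|^2$ and $1/\eta\ge\nu$, we have

$$N(x_t,y_t)\le4A_t\le4\Gamma_t,\qquad\nu\|y_t-Y_t\|^2\le2\Gamma_t,\qquad\nu\|y_t-Y_t^+\|^2\le8\Gamma_t.$$

Let $\zeta_t=g_t-\bar g_t$ and $\chi_t=y_{t+1}-Y_t^+$. Let $\bar\zeta_t$ and $\bar\chi_t$ be their conditional means just before the respective calls to Respond. With $\varsigma_t=(\delta+8\mathbb E\Gamma_t)/(160J^2)$, Eq. (5) gives

$$\begin{aligned}\gamma'\,\mathbb E\|\zeta_t\|^2&\le\varsigma_t,&\qquad\gamma'\,\mathbb E\|\bar\zeta_t\|^2&\le\varsigma_t/n,\\ \eta^{-1}\mathbb E\|\chi_t\|^2&\le\varsigma_t,&\eta^{-1}\mathbb E\|\bar\chi_t\|^2&\le\varsigma_t/n.\end{aligned}\tag{14}$$

**Step 1: one iteration.** By Lemma 1 and Eq. (13), $P_t$ is $1/(2\gamma')$-smooth. It satisfies Eq. (10) with $\mathcal T=\frac32\rho d+\eta L^2d'$, and $6\gamma'\mathcal T\le288Jd/n+3d'\le m(1)$. Conditioning on the history before Line 3 and taking $v=-\gamma'g_t$, we obtain

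$$\begin{aligned}\mathbb EP_t(x_t^+)&\le\mathbb E\big[P_t(x_t-\gamma'g_t)+\tfrac{\gamma'}4\|g_t\|^2\big]\\&\le\mathbb E\big[P_t(x_t)-\gamma'\langle\bar g_t,g_t\rangle+\tfrac{\gamma'}2\|g_t\|^2\big]\\&=\mathbb E\big[P_t(x_t)-J\gamma\|\bar g_t\|^2+\tfrac{\gamma'}2\|\zeta_t\|^2\big].\end{aligned}$$

Strong convexity of $F(\cdot,Y_t)$ gives

$$P_t(x_t)\le F^*+\langle\bar g_t,x_t-x^c\rangle-A_t.$$

Strong concavity in the definition of $P_t$, together with $F(x_t^+,y^c)\ge F^*$, gives

$$P_t(x_t^+)\ge F^*-\frac1{2\eta}\|y_t-y^c\|^2+\Big(\frac1{2\eta}+\frac\nu2\Big)\|Y_t^+-y^c\|^2.$$

By Eq. (14), Young's inequality and $\eta\nu n=16$,

$$\begin{aligned}\frac{\mathbb E\|y_{t+1}-y^c\|^2-\mathbb E\|Y_t^+-y^c\|^2}{2\eta}&=\frac{\mathbb E\langle\bar\chi_t,Y_t^+-y^c\rangle}\eta+\frac{\mathbb E\|\chi_t\|^2}{2\eta}\\&\le\frac\nu8\mathbb E\|Y_t^+-y^c\|^2+\frac{\varsigma_t}8+\frac{\varsigma_t}2.\end{aligned}$$

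The first term on the last line is at most $\mathbb E\Gamma_t/4$. Combining the four bounds yields

$$\frac34\mathbb E\Gamma_t+J\gamma\,\mathbb E\|\bar g_t\|^2\le\mathbb E\langle\bar g_t,x_t-x^c\rangle+\frac{\mathbb E\|y_t-y^c\|^2-\mathbb E\|y_{t+1}-y^c\|^2}{2\eta}+2\varsigma_t.\tag{15}$$

**Step 2: the dyadic identity.** For a set $\mathcal I$ of times, put

$$\bar G_{\mathcal I}=\sum_{t\in\mathcal I}\bar g_t,\qquad\zeta_{\mathcal I}=\sum_{t\in\mathcal I}\zeta_t,\qquad G_{\mathcal I}=\bar G_{\mathcal I}+\zeta_{\mathcal I}.$$

Partition $\{0,\dots,n-1\}$ into consecutive intervals of length $2^i$, and let $Q_i$ be the sum of $\|\bar G_{\mathcal I}\|^2$ over these intervals. Expanding squares gives $2\sum_{|B|=2^i}\langle\bar G_B,\bar G_{B^+}\rangle=Q_{i+1}-Q_i$. Therefore

$$\sum_B\gamma_B\langle\bar G_{B^+},\bar G_B\rangle=\frac\gamma2\sum_{i=0}^{J-1}(J-i)(Q_{i+1}-Q_i)=\frac\gamma2\Big(\sum_{i=1}^JQ_i-JQ_0\Big).$$

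The level-dependent step sizes thus produce one term $Q_i$ for every scale. These terms will absorb the sketch errors.

By Line 1 of Algorithm 1,

$$\sum_t\langle\bar g_t,x_t-x^c\rangle=\Big\langle\sum_t\bar g_t,\,x_0-x^c\Big\rangle-\sum_B\gamma_B\langle\bar G_{B^+},\hat G_B\rangle.$$

The first term on the right is at most $\frac\gamma2Q_J+\frac1{2\gamma}\|x_0-x^c\|^2$. Put $e_B=\gamma_B(G_B-\hat G_B)$. Using $\sum_{i<J}Q_i=\sum_B(\|\bar G_B\|^2+\|\bar G_{B^+}\|^2)$ and $J+1\le2J$, we get

$$\sum_t\langle\bar g_t,x_t-x^c\rangle\le\frac{\|x_0-x^c\|^2}{2\gamma}+J\gamma Q_0+\sum_BE_B,\tag{16}$$

where

$$E_B=\langle\bar G_{B^+},e_B-\gamma_B\zeta_B\rangle-\frac\gamma2\|\bar G_B\|^2-\frac\gamma2\|\bar G_{B^+}\|^2.$$

**Step 3: the sketch errors.** The vector $\bar G_{B^+}$ depends on $e_B$, so we first bound their inner product pathwise. For every $v$, we have $P(x^c+v)-F^*\ge\frac\rho4\|v\|^2$. Convexity and smoothness of $F(\cdot,Y_t)$ then give

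$$\begin{aligned}\langle\bar g_t,v\rangle&\le F(x^c+v,Y_t)-F(x^c,Y_t)+\tfrac{3\rho}2\|x_t-x^c\|\,\|v\|\\&\le P(x^c+v)-F(x^c,Y_t)+\tfrac\rho4\|x_t-x^c\|^2+\tfrac{9\rho}4\|v\|^2\\&\le\Gamma_t+10\,[P(x^c+v)-F^*].\end{aligned}$$

Take $v=4Ju$, divide by $4J$, and sum over $t\in B^+$. Add the inequality

$$\langle\bar G_{B^+},e_B-u\rangle\le\frac\gamma4\|\bar G_{B^+}\|^2+\frac1\gamma\|e_B-u\|^2$$

and minimize over $u$. The result is

$$\langle\bar G_{B^+},e_B\rangle\le\frac1{4J}\sum_{t\in B^+}\Gamma_t+\frac\gamma4\|\bar G_{B^+}\|^2+\Psi_B(e_B),$$

where

$$\Psi_B(e)=\min_u\Big\{\frac{5|B|}{2J}\big[P(x^c+4Ju)-F^*\big]+\frac1\gamma\|e-u\|^2\Big\}.$$

The function $\Psi_B$ does not depend on the randomness of the run, and $\Psi_B(0)=0$. Apply Lemma 1(b) to

$$G(u,y)=\frac{5|B|}{2J}\big[F(x^c+4Ju,y)-F^*\big],$$

with $\ell=60J|B|\rho$ and $\tau'=2/\gamma$. The resulting $\mathcal T$ satisfies $6J^2\gamma\mathcal T\le m(|B|)$ by Eq. (3). Also, $e_B=\mathcal C_{m(|B|)}(v)-v$ for $v=-\gamma_BG_B$, and this $v$ is determined before the sketch is drawn. Since $\gamma_B\le J\gamma$, Eq. (10) gives

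$$\mathbb E\Psi_B(e_B)\le\frac\gamma4\mathbb E\|G_B\|^2\le\frac\gamma2\mathbb E\|\bar G_B\|^2+\frac\gamma2\mathbb E\|\zeta_B\|^2.$$

For the other part of $E_B$, use

$$-\gamma_B\langle\bar G_{B^+},\zeta_B\rangle\le\frac\gamma4\|\bar G_{B^+}\|^2+J^2\gamma\|\zeta_B\|^2.$$

The vectors $\zeta_t-\bar\zeta_t$ are martingale differences, so Eq. (14) gives

$$\mathbb E\|\zeta_B\|^2\le2\sum_{t\in B}\mathbb E\|\zeta_t\|^2+2|B|\sum_{t\in B}\mathbb E\|\bar\zeta_t\|^2\le\frac2{J\gamma}\sum_{t\in B}\varsigma_t.$$

It follows that $\mathbb EE_B\le\frac1{4J}\sum_{t\in B^+}\mathbb E\Gamma_t+3J\sum_{t\in B}\varsigma_t$. Writing $\Gamma=\sum_t\mathbb E\Gamma_t$ and summing over the blocks, we obtain

$$\sum_B\mathbb EE_B\le\frac\Gamma4+3J^2\sum_t\varsigma_t.\tag{17}$$

**Step 4: contraction and cost.** Sum Eq. (15) over $t$ and insert Eqs. (16) and (17). The terms $J\gamma\,\mathbb EQ_0$ cancel, which leaves

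$$\frac\Gamma2\le\frac n{32}N(x_0,y_0)+5J^2\sum_t\varsigma_t=\frac n{32}\big(N(x_0,y_0)+\delta\big)+\frac\Gamma4.$$

Hence $\Gamma\le\frac n8(N(x_0,y_0)+\delta)$. By convexity of $N$, the output satisfies $\mathbb EN(x',y')\le4\Gamma/n$. This proves Eq. (7).

There are $2n-1$ sketches. Since $\sum_B|B|=Jn/2$, their total length is $O(J^4d+J^2nd')$. There are also $2n$ calls to Respond. Lemma 4 and $n\eta=16/\nu$ give the stated costs. ∎

### A.4 The Procedure Prox

**Lemma 5.** *For $\rho\ge2L$, $r>0$ and $\omega\in(0,1]$, there is a procedure satisfying Eq. (6). Up to absolute constants and powers of $\log(2\kappa/\omega)$, it uses $\sqrt\kappa\,h$ exchanges, of total length $\sqrt{\kappa/q}\,d+\sqrt\kappa\,hd'$, and $\sqrt\kappa\,h+\sigma^2/(K\mu\rho r^2)$ expected samples per worker.*

*Proof.* The function $\mathcal L(x,y)=f(x,y)+\frac\rho2\|x-a\|^2$ has saddle point $(p,y^*(p))$. Its dual function $\psi(y)=\min_x\mathcal L(x,y)$ is $\mu$-strongly concave. Consider the Moreau envelope

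$$H(c)=\min_y\Big\{-\psi(y)+\frac\nu2\|y-c\|^2\Big\}.$$

It is $\nu$-smooth and strongly convex with modulus $\mu\nu/(\mu+\nu)\ge\mu/2$. Its minimizer is $y^*(p)$, and $\nabla H(c)=\nu(c-y^c)$. Since

$$\psi(y^*(p))\ge\mathcal L(p,y^c)\ge\psi(y^c)+\frac\rho4\|p-x^c\|^2,$$

we have

$$H(c)-H^*\ge\frac\rho4\|p-x^c\|^2+\frac\nu2\|c-y^c\|^2.\tag{18}$$

Set $\lambda=\mu/2$ and $\theta=\sqrt{\lambda/\nu}=\sqrt{q/(2\kappa)}$, and choose

$$M=\Big\lceil\log_2\frac1\theta\Big\rceil,\quad R=\Big\lceil\log_2\frac{2^{11}M}{\omega\theta^4}\Big\rceil,\quad U=\Big\lceil\frac2\theta\ln\frac{36\kappa^2}\omega\Big\rceil,\quad\delta=\frac{\theta\rho r^2}{290M}.$$

Let $\mathrm{Solve}(c,\delta')$ run Algorithm 1 for $R$ consecutive runs, with center $c$ and tolerance $\delta'$, starting from $(x_{\rm in},c)$. Put $W=\rho(\|p-x_{\rm in}\|^2+D^2)$. By Eq. (18), $N(x_{\rm in},c)\le2W+8(H(c)-H^*)$. Theorem 1 therefore gives

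$$\mathbb EN\big(\mathrm{Solve}(c,\delta')\big)\le2^{-R}\big(2W+8(H(c)-H^*)\big)+\delta'.\tag{19}$$

*The procedure.* Run $U$ steps of Eq. (11) on $H$, starting from $y_{\rm in}$. At step $t$, let $Z_j$ be the dual output of $\mathrm{Solve}(w_t,2^{-j}\delta)$. Form $Z$ as in Lemma 2, and use $\nu(w_t-Z)$ as the gradient estimate. Finally, return the primal output $x'$ of $\mathrm{Solve}(u_U,\delta)$.

*Accuracy.* Use Eq. (19), the bound $H(w_t)-H^*\le V_t/\theta^2$, and $1/\theta\le2^M\le2/\theta$. For $j\le M$, they give

$$\nu\,\mathbb E_t\|Z_j-y^{w_t}\|^2\le2^{-j}\varsigma,\qquad\text{where }\ \varsigma=\delta+\frac{2^{1-R}}\theta\Big(2W+\frac{8V_t}{\theta^2}\Big).$$

By Lemma 2, the gradient error satisfies $\|\mathbb E_t\zeta_t\|^2\le\nu\theta\varsigma$ and $\mathbb E_t\|\zeta_t\|^2\le14M\nu\varsigma$. Since $\nu\theta^2=\lambda$, Eq. (12) and the choice of $R$ yield

$$\mathbb E_tV_{t+1}\le\Big(1-\frac{3\theta}4\Big)V_t+16M\varsigma\le\Big(1-\frac\theta2\Big)V_t+16M\delta+\frac{\omega\theta W}{32}.$$

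Also,

$$V_0\le\nu\|y_{\rm in}-y^*(p)\|^2\le2L\big(D^2+\kappa^2\|p-x_{\rm in}\|^2\big)\le\kappa^2W.$$

Unrolling the recursion gives

$$\mathbb EV_U\le\Big(\frac1{36}+\frac1{16}\Big)\omega W+\frac{32M\delta}\theta.$$

Now apply Eqs. (18) and (19) at $c=u_U$:

$$\begin{aligned}\rho\,\mathbb E\|x'-p\|^2&\le2\big[2^{-R}(2W+8\mathbb EV_U)+\delta\big]+8\mathbb EV_U\\&\le9\,\mathbb EV_U+\frac{\omega W}{512}+2\delta\\&\le\omega W+\frac{290M\delta}\theta.\end{aligned}$$

Dividing by $\rho$ proves Eq. (6).

*Cost.* The procedure runs Algorithm 1 at most $(3U+1)R$ times, which is $\sqrt{\kappa/q}$ up to logarithms. Theorem 1 then gives the communication bounds. By Theorem 1 and Lemma 2, the expected number of samples is, up to logarithms,

$$\frac1\theta\Big(\sqrt q\,h+\frac{\sigma^2}{K\nu\delta}\Big)=O\Big(\sqrt\kappa\,h+\frac{M\sigma^2}{K\mu\rho r^2}\Big).\qquad∎$$

### A.5 Proof of Theorem 2

**The proximal steps.** Let $p_s$ minimize $\Phi(x)+L\|x-a_s\|^2$, and put

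$$\mathcal A=\sum_{s<T}\mathbb E\|a_s-p_s\|^2,\qquad\mathcal B=\sum_{s<T}\mathbb E\|a_{s+1}-p_s\|^2.$$

The envelope $\phi(a)=\min_x\{\Phi(x)+L\|x-a\|^2\}$ satisfies $\inf\Phi\le\phi\le\Phi$ and

$$\phi(a_{s+1})\le\phi(a_s)-L\|a_s-p_s\|^2+L\|a_{s+1}-p_s\|^2.$$

Thus $\mathcal A\le\Delta/L+\mathcal B\le Tr^2+\mathcal B$.

The vector $p_s-x_{\rm in}$ is a sum of at most $2T$ of the differences appearing in $\mathcal A$ and $\mathcal B$. Hence $\mathbb E\|p_s-x_{\rm in}\|^2\le2T(\mathcal A+\mathcal B)$. Since $r_I\le\epsilon/(24L)$, we have $\omega\le1/(8T^2)$ and $\omega D^2\le r^2$. Eq. (6) therefore gives

$$\mathcal B\le\tfrac14(\mathcal A+\mathcal B)+2Tr^2.$$

It follows that $\mathcal B\le\frac92Tr^2$ and $\mathcal A\le\frac{11}2Tr^2$.

Write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. Using $\nabla\Phi(p_s)=2L(a_s-p_s)$, we obtain

$$\|\nabla\Phi(p_{\hat s})\|_{L^2}\le\frac\epsilon2,\qquad\|p_{\hat s}-x_{\rm in}\|_{L^2}\le\frac{T\epsilon}{2L}.\tag{20}$$

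**The refinement.** Let $p'_j$ be the exact proximal point for center $a'_j$ and parameter $\rho_j$. Then $p'_0=p_{\hat s}$ and $\nabla\Phi(p'_j)=\rho_j(a'_j-p'_j)$. This identity shows that $p'_j$ is also the proximal point for center $(a'_j+p'_j)/2$ and parameter $\rho_{j+1}=2\rho_j$.

Put $e_j=\hat x_j-p'_j$. The center $(a'_j+p'_j)/2$ differs from $a'_{j+1}$ by $e_j/2$. Since $\Phi+\frac L2\|\cdot\|^2$ is convex, the proximal map with parameter $\rho\ge2L$ is Lipschitz with constant $\rho/(\rho-L)\le2$. Therefore

$$\|p'_{j+1}-p'_j\|\le\|e_j\|,\qquad\|\nabla\Phi(p'_{j+1})-\nabla\Phi(p'_j)\|\le\rho_{j+1}\cdot\tfrac32\|e_j\|=3\rho_j\|e_j\|.$$

We show by induction that $\|e_j\|_{L^2}\le2r_j$. If this holds for all earlier indices, then Eq. (20) gives

$$\|p'_j-x_{\rm in}\|_{L^2}\le\frac{T\epsilon}{2L}+2\sum_{i<j}r_i\le\frac{T\epsilon}L.$$

By Eq. (6) and the choice of $\omega$, we get $\mathbb E\|e_j\|^2\le r_I^2+r_j^2\le4r_j^2$, which completes the induction.

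Since $\Phi$ is $2\kappa L$-smooth and $2\kappa L\le\rho_I$, we conclude that

$$\|\nabla\Phi(\hat x)\|_{L^2}\le\frac\epsilon2+3\sum_{j=0}^I\rho_j\|e_j\|_{L^2}\le\frac\epsilon2+6\sum_{j=0}^I\rho_jr_j=\epsilon.$$

**Rounds.** Algorithm 2 makes $T+I+1=\tilde O(\Lambda)$ calls to Prox, and $\log(1/\omega)=\tilde O(1)$. The number of rounds is at most the number of exchanges plus their total length divided by $\alpha(d+d')$. By Lemma 5, this is

$$\tilde O\Big(\Lambda\sqrt\kappa\Big[h+\frac{q^{-1/2}d+hd'}{\alpha(d+d')}\Big]\Big)=\tilde O\Big(\frac{\Lambda\sqrt\kappa}\alpha\big[q^{-1/2}+\beta h\big]\Big).$$

Let $\vartheta=(\beta^2L_y/L)^{1/3}\le1$, so that $q=\min\{\kappa,\vartheta^{-2}\}\in[1,\kappa]$. Then

$$q^{-1/2}\le\kappa^{-1/2}+\vartheta,\qquad\beta h\le\beta+q^{1/4}\vartheta^{3/2}\le\beta+\vartheta.$$

This proves the round bound in Eq. (8).

**Samples.** The noise-free terms in Lemma 5 sum to $\tilde O(\sqrt\kappa\,h\Lambda)$. We have $\sqrt\kappa\,h\Lambda\le\mathcal R$ because $\beta\ge\alpha$, and $\sqrt\kappa\,h\Lambda\le\sqrt2\,\kappa^{3/4}\Lambda$ because $q\le\kappa$.

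The noise terms from Line 1 of Algorithm 2 sum to $\tilde O(\Lambda\kappa\sigma^2/(K\epsilon^2))$. Those from Line 3 sum to

$$\tilde O\Big(\sum_{j=0}^I\frac{\rho_j\sigma^2}{K\mu\epsilon^2}\Big)=\tilde O\Big(\frac{\kappa^2\sigma^2}{K\epsilon^2}\Big).$$

Adding these contributions proves Eq. (9). ∎
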